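# A Monotone Inexact Line-Search That Accelerates Steepest Descent for Convex Problems on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct an inexact line-search for steepest descent in which every step satisfies Armijo's sufficient decrease condition, and which nevertheless improves the order of the classical convergence rate. For a convex function on a Euclidean space with a Lipschitz gradient and a minimizer, the error after $N$ function evaluations is $O(N^{-1.119})$, independently of the dimension. If the function is strongly convex with condition number $\kappa$, then $O(\kappa^{0.894})$ evaluations halve the gradient norm. The same orders hold on any complete Riemannian manifold, with any retraction, for geodesically convex $C^2$ functions with a compact initial sublevel set; the constants then depend on the geometry. The method needs no problem constants, at the cost of a squared logarithmic factor in the number of evaluations. The sublinear exponent is optimal among Armijo sequences whose long steps are no more frequent than those of the silver schedule.

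## 1 Introduction

Many constrained or nonconvex problems become unconstrained or convex on a suitable manifold, and line-search methods are the basic tools for solving them [1,2]. Li, Huang, Ansari and Yao [3] carried the inexact line-search of Shi and Shen [4] over to Riemannian manifolds. They obtained R-linear convergence for uniformly retraction-convex functions, while their faster rates require quasi-Newton or Newton directions. This leaves a question that underlies every proposal of a new line-search: can the step-size rule alone improve the order of the worst-case complexity of a descent method?

The classical rules give no such improvement. For smooth convex functions, steepest descent with Armijo backtracking [5] has the bound $O(1/N)$. Under strong convexity, it reaches accuracy $\delta$ in $O(\kappa\log(1/\delta))$ steps. The latter order is sharp even for exact line-search, already on quadratics [6]. There the rule of [3,4], used with the exact Hessian, coincides with exact line-search.

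Better rates are known if descent is given up. Following work of Grimmer [7] on long steps, and their own on step-size hedging, Altschuler and Parrilo [8] proved the rate $O(N^{-1.271})$ for the silver schedule. Zhang and Jiang [9] and Grimmer, Shu and Wang [10] developed rules for concatenating such schedules. Zhang, Lee, Du and Chen [11] obtained $O(N^{-1.119})$ simultaneously for all $N$. Matching lower bounds for predetermined schedules appear in [12,13]. Adaptive steps slightly improve the silver exponent [14] and can cope with unknown smoothness constants [15]. On manifolds, Park et al. [16] proved the silver rate under nonnegative curvature and a strengthened form of geodesic convexity.

As far as we know, none of these methods guarantees a decrease at every step. An accelerated predetermined schedule cannot do so: if $L$ is the Lipschitz constant of the gradient, a step longer than $2/L$ increases a suitable one-dimensional quadratic.

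We show that a line-search makes descent and acceleration compatible. Put

$$
\rho=1+\sqrt2,\qquad \beta=\log_\rho 2=0.7864\ldots,\qquad q=\frac{1+\beta}{2}=0.8932\ldots,\qquad \frac1q=1.1195\ldots. \tag{1}
$$

Our method moves only along the negative gradient. Each step satisfies Armijo's condition, whose constant may be arbitrarily close to $1$. The results are as follows.

- For smooth convex problems, the error after $N$ function evaluations is $O(N^{-1/q})$ for every $N$. Under strong convexity, $O(\kappa^q\log(1/\delta))$ evaluations suffice (Theorems 4.1 and 4.2, Corollary 4.2).
- In Euclidean space, these bounds are dimension-free and assume a Lipschitz gradient and a minimizer. On a manifold, they hold for $C^2$ functions with a compact initial sublevel set, and the constants, including $L$, depend on the geometry. Convexity may be geodesic or relative to any retraction whose curves reach a minimizer. No vector transport is needed.
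- Without convexity, the usual bound $O(\delta^{-2})$ for reaching gradient norm $\delta$ is retained (Theorem 3.1).
- The exponent $1/q$ is optimal among Armijo sequences whose long steps have at most the silver frequency (Theorem 4.3).

We know of no earlier dimension-free polynomial improvement for monotone steepest descent on general smooth convex functions, even in $\mathbb R^n$. Momentum methods such as [17] are faster, but they change the direction. Some dependence on the geometry is unavoidable for any first-order method [18].

Two ingredients come from earlier work. The recursive pattern of trial steps and the algebra for an accepted long step are adapted from [8–10]. The slow growth of the blocks, which produces the exponent $1/q$, is as in [11].

The new ingredients are the treatment of rejected steps and the bound on their cost. A rejected step is replaced by a smaller block of the same total step size. Each rejection then forces a drop in the gradient norm. Accepted long steps can raise that norm again, so the drops cannot simply be added up. Proposition 4.1 resolves this with a quantity that is superadditive over the recursion.

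Section 2 presents the method and the hypotheses. Section 3 treats global convergence, and Sect. 4 contains the rates and the lower bound.

## 2 Preliminaries

Let $M$ be a complete, connected, finite-dimensional Riemannian manifold with distance $d$ and exponential map $\exp$. A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. We minimize a $C^1$ function $f:M\to\mathbb R$ and write $G(x)=\|\operatorname{grad}f(x)\|$.

Fix $\sigma\in[3/4,1[$. The letter $C$ denotes positive constants that depend only on $\sigma$ and may change from line to line. We often use $\rho^2=2\rho+1$.

**Recursive Inexact Line-Search**

A *trial* of size $\alpha$ at the current iterate $x_k$ tests whether

$$
f\big(R_{x_k}(-\alpha\operatorname{grad}f(x_k))\big)\le f(x_k)-\sigma\alpha\,G(x_k)^2. \tag{2}
$$

If (2) holds, the trial is *accepted*: we set $\alpha_k=\alpha$, and the tested point becomes $x_{k+1}$. Otherwise it is *rejected* and the iterate does not move. A trial costs one function value and at most one gradient.

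A *sweep* of level $j\ge-1$ with base $h>0$ is defined recursively.

(a) If $j\le0$, it is one trial of size $h\rho^j$, called a *short* trial.

(b) If $j\ge1$, it consists of the following, in order:

- a sweep of level $j-1$;
- a *middle* trial of size $h\rho^{j-2}$;
- a sweep of level $j-2$, only if the middle trial was rejected;
- another sweep of level $j-1$.

A *run* with base $h$ is a succession of sweeps with that base, the $i$th having level $\lfloor\log_\rho i\rfloor$.

**Algorithm 2.1** (Steepest Descent with Recursive Line-Search)

*Step 1.* Choose $x_0\in M$ and $h_0>0$.

*Step 2.* Let $x$ be the current iterate. If $G(x)=0$, stop. Otherwise set $\gamma:=G(x)/2$ and $n:=0$.

*Step 3.* For each $l=0,1,\dots$ with $(l+1)^2\le2^n$, start a new run with base $2^{-l}h_0$ at the current iterate and perform its first $\lfloor 2^n/(l+1)^2\rfloor$ trials. As soon as an iterate with $G\le\gamma$ appears, go to Step 2.

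*Step 4.* Set $n:=n+1$ and return to Step 3.

The work between two visits to Step 2 is called a *stage*.

**Remark 2.1** No accepted step is ever undone. Inequality (2) implies Armijo's condition for every constant in $]0,\sigma]$. For the same constants and every positive definite $B_k$, it also implies the decrease condition (4) of [3] with $d_k=-\operatorname{grad}f(x_k)$. The loops over $l$ and $n$ serve only to find a suitable base.

Our hypotheses involve a set $\Omega$ containing all iterates, a lower bound $f_*$ for $f$ on $\Omega$, and constants $L\ge1/h_0$ and $c\ge0$. By (2), the set $\{f\le f(x_0)\}$ contains all iterates. The following are required for all $x\in\Omega$ and all $u,v\in T_xM$ of norm at most $1/c$, where $1/0=\infty$.

**(A1)** $R_x(v)=\exp_xv'$ for some $v'$ with $\|v'-v\|\le c\|v\|^2$, and
$$\big|d^2(\exp_xu,\exp_xv)-\|u-v\|^2\big|\le c^2\|u\|^2\|v\|^2 .$$

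**(A2)** $f(\exp_xv)\le f(x)+\langle\operatorname{grad}f(x),v\rangle+\frac L2\|v\|^2$, and $cG(x)\le L$.

**(A3)** $f(\exp_xv)\ge f(x)+\langle\operatorname{grad}f(x),v\rangle-cG(x)\|v\|^2$.

If $M=\mathbb R^n$, $R_x(v)=x+v$, and $f$ is convex with $L$-Lipschitz gradient, all three hold with $c=0$. The next lemma covers manifolds.

**Lemma 2.1** *Let $\Omega$ be compact and $f$ of class $C^2$. Then (A1) and (A2) hold for some $c$ and $L$. The constants can be chosen so that (A3) also holds, provided there are a retraction $R'$ and $r>0$ such that $t\mapsto f(R'_x(tw))$ is convex on $[0,1]$ for all $x\in\Omega$ and $\|w\|\le r$. Here $R'$ need only be defined near the zero vectors over $\Omega$.*

*Proof* Near the zero vectors over $\Omega$, the maps $\exp_x^{-1}\circ R_x$ and $(R'_x)^{-1}\circ\exp_x$ are smooth in $(x,v)$, fix $0$, and have the identity as derivative at $0$. By compactness, both equal $v+O(\|v\|^2)$ uniformly. The first map gives the first half of (A1). The second gives (A3), since convexity yields $f(R'_x(w))\ge f(x)+\langle\operatorname{grad}f(x),w\rangle$.

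The function $\varphi(u,v)=d^2(\exp_xu,\exp_xv)-\|u-v\|^2$ is smooth for small $u,v$. The gradient of $d^2(\exp_xu,\cdot)$ at $x$ is $-2u$, so $\varphi$ and $\partial_v\varphi$ vanish at $v=0$. By symmetry, $\varphi$ and $\partial_u\varphi$ vanish at $u=0$. Hence
$$
\varphi(u,v)=\int_0^1\!\!\int_0^1(1-s)(1-t)\,\partial_s^2\partial_t^2\big[\varphi(su,tv)\big]\,ds\,dt=O(\|u\|^2\|v\|^2)
$$
uniformly over $\Omega$. Finally, with $c>0$ fixed, (A2) holds for large $L$, because the Hessian of $f$ is bounded within distance $1/c$ of $\Omega$. □

The retraction $R'$ may be $\exp$, the retraction $R$ as in [3], or the exponential map of another metric. The algorithm does not use it.

## 3 Global Convergence

This section uses only (A1) and (A2). Put

$$
h_*=\frac{1-\sigma}{2L},\qquad \Lambda=\big(1+\log_2(Lh_0)\big)^2, \tag{3}
$$

and let $\bar h=2^{-\bar l}h_0$ be the base that lies in $]h_*/2,h_*]$. Then $\bar l\geq0$ and $(\bar l+1)^2\le C\Lambda$.

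**Lemma 3.1** *Every trial of size $\alpha\le h_*$ at a point $x\in\Omega$ is accepted.*

*Proof* Let $v=-\alpha\operatorname{grad}f(x)$. Then $c\|v\|\le\alpha L\le1/8$, so $\|v'\|\le\frac98\|v\|$. By (A1) and (A2),
$$
f(R_x(v))-f(x)\le-\alpha G(x)^2+cG(x)\|v\|^2+L\|v\|^2\le-(1-2\alpha L)\,\alpha G(x)^2 ,
$$
and $1-2\alpha L\ge\sigma$. □

Since $\rho^j=2\rho^{j-1}+\rho^{j-2}$, it follows that the accepted sizes in a completed sweep of level $j$ with base $h\le h_*$ add up to exactly $h\rho^j$, whichever middle trials are rejected. It also follows that

$$
f(x)-\inf\nolimits_M f\ge\sigma h_*G(x)^2,\qquad x\in\Omega. \tag{4}
$$

**Lemma 3.2** *If no run with base $\bar h$ in a given stage makes more than $N_*$ trials, then the stage makes at most $C\Lambda(1+N_*)$ trials.*

*Proof* Let $n$ be the least integer with $2^n\ge(\bar l+1)^2(N_*+1)$. In that pass through Step 3, the run with base $\bar h$ is allowed more than $N_*$ trials, so the stage ends during that run at the latest. Since $\sum_{l\ge0}(l+1)^{-2}<2$, the passes $0,\dots,n$ use at most $2^{n+2}\le8(\bar l+1)^2(N_*+1)$ trials. □

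**Theorem 3.1** *Assume (A1), (A2) and $f_*=\inf_Mf>-\infty$. For every $\delta>0$, Algorithm 2.1 reaches an iterate with $G\le\delta$ within $C\Lambda L(f(x_0)-f_*)/\delta^2$ trials.*

*Proof* Every middle trial directly follows a short one, so at least half of the trials of a run are short. With base $\bar h$, each short trial decreases $f$ by at least $\sigma\bar h\gamma^2/\rho$. By Lemma 3.2 and (4), a stage starting at $x$ therefore makes at most $C\Lambda L(f(x)-f_*)/G(x)^2$ trials. The value of $G$ is at least halved from the start of one stage to the start of the next. Summing over the stages that start with $G>\delta$ proves the claim. □

## 4 Convergence Rate

We now assume (A1)–(A3). In the Euclidean convex case one may take $c=\varepsilon=0$ below, and all error terms vanish. The first lemma is a local version of a standard comparison inequality; compare [19].

**Lemma 4.1** *Let $x\in\Omega$, $z\in M$, $\alpha>0$ and $x^+=R_x(-\alpha\operatorname{grad}f(x))$. Suppose that $\alpha G(x)\le r$, $d(x,z)\le r$ and $cr\le1/2$. Then $d(x,x^+)\le2\alpha G(x)$ and*

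$$
d^2(x^+,z)\le d^2(x,z)+2\alpha\big(f(z)-f(x)\big)+\alpha^2G(x)^2+8cr^2\alpha G(x). \tag{5}
$$

*Proof* Let $v=-\alpha\operatorname{grad}f(x)$, and write $z=\exp_xu$ with $\|u\|=d(x,z)$. By (A1), we have $d(x,x^+)\le\|v'\|\le\frac32\|v\|$ and
$$
d^2(x^+,z)\le\|v'-u\|^2+c^2\|u\|^2\|v'\|^2\le\|v-u\|^2+6cr^2\|v\| .
$$
By (A3), $-2\langle v,u\rangle\le2\alpha(f(z)-f(x))+2cr^2\|v\|$. Expanding $\|v-u\|^2$ gives (5). □

A *path* is a nonempty finite string of consecutive accepted steps. Renumber its iterates as $x_0,\dots,x_n$, and put $G_k=G(x_k)$ and $t_k=\alpha_0+\dots+\alpha_k$. Its duration is $S=t_{n-1}$ and its decrease is $\Delta=f(x_0)-f(x_n)$. We also define

$$
E=\sum_{k<n}\Big[2\alpha_k\big(f(x_k)-f(x_n)\big)-\alpha_k^2G_k^2\Big]
=\sum_{k<n}\Big[2t_k\big(f(x_k)-f(x_{k+1})\big)-\alpha_k^2G_k^2\Big]. \tag{6}
$$

Since $\sigma\ge3/4$, the $k$th term of the last sum is at least $\frac12t_k\alpha_kG_k^2$. Thus $0<E\le2S\Delta$, and none of $S,\Delta,E$ increases on passing to a subpath.

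**Lemma 4.2** *Let $P$ be a path from $x$ to $y$ with $c\sqrt{S\Delta}\le\varepsilon\le1/9$. Put $\ell=\sum_{k<n}\alpha_kG_k$ and $r=\max\{2\ell,\sqrt E\}$. Then any two iterates of $P$ are within distance $r$, and*

$$
cr\le3\varepsilon,\qquad cr^3\le96\,\varepsilon E. \tag{7}
$$

*For every iterate $z$ of $P$ and every subpath from $x'$ to $y'$, with data $S'$ and $E'$,*

$$
d^2(y',z)+E'\le d^2(x',z)+2S'\big(f(z)-f(y')\big)+C\varepsilon E. \tag{8}
$$

*Moreover,*

$$
S\Delta\ge(1-C\varepsilon)E,\qquad S^2G(x)^2\ge(1-C\varepsilon)E. \tag{9}
$$

*Proof* By (2), $\sum\alpha_kG_k^2\le\Delta/\sigma$. Hence $\ell\le\sqrt{S\Delta/\sigma}$ and $r\le3\sqrt{S\Delta}$. Hölder's inequality gives
$$
\ell\le\Big(\sum t_k\alpha_kG_k^2\Big)^{1/3}\Big(\sum\alpha_kG_k^2\Big)^{1/6}\Big(\sum\alpha_kt_k^{-2/3}\Big)^{1/2}
\le(2E)^{1/3}\Big(\frac\Delta\sigma\Big)^{1/6}\big(3S^{1/3}\big)^{1/2}.
$$
Thus $\ell^3\le12E\sqrt{S\Delta}$. Together with $E\le2S\Delta$, this proves (7).

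By Lemma 4.1, the iterates are within distance $2\ell$ of each other. Summing (5) over the subpath gives (8).

Apply (8) to $P$ itself, with $z=x$ and with $z=y$. Writing $s=d(x,y)$, we get
$$
s^2+E\le2S\Delta+C\varepsilon E,\qquad E\le s^2+C\varepsilon E .
$$
Their sum gives the first part of (9). By (A3), $\Delta\le(1+3\varepsilon)sG(x)$, so $2S\Delta-s^2\le(1+3\varepsilon)^2S^2G(x)^2$. This gives the second part. □

**Lemma 4.3** *Let $P$ be a single step of size $\alpha\le h_*$ from $x$ to $y$, with $c\sqrt{\alpha\Delta}\le\varepsilon$. If $\varepsilon$ is below a sufficiently small constant, then $\alpha^2G(y)^2\le(1+C\varepsilon)E$.*

*Proof* Assume $G(y)>0$, and let $v=-\alpha\operatorname{grad}f(x)$. Then $c\|v\|\le\min\{2\varepsilon,1/8\}$ and $\|v\|^2\le2E$. Put
$$
s=\min\{\alpha G(y),2\|v\|\},\qquad z=\exp_y\big(s\operatorname{grad}f(y)/G(y)\big).
$$
By (A3) at $y$,
$$
2\alpha\big(f(z)-f(y)\big)\ge2s^2(1-cs).
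$$
Write $z=\exp_xu$ with $\|u\|=d(x,z)\le4\|v\|$. By (A1), $\|u-v'\|^2\le s^2+c^2\|u\|^2\|v'\|^2$, and hence $\|u-v\|^2\le s^2+C\varepsilon\|v\|^2$. By (A2) and $\alpha L\le1$,
$$
2\alpha\big(f(z)-f(x)\big)\le\|u-v\|^2-\|v\|^2 .
$$
Subtracting and using $E=2\alpha\Delta-\|v\|^2$ gives $s^2\le(1+C\varepsilon)E$. By (9), $(1-C\varepsilon)E\le\|v\|^2$. For small $\varepsilon$ this forces $s<2\|v\|$, so $s=\alpha G(y)$. □

We identify a completed sweep with its path. For a path $P$ ending at $y$, define
$$
V(P,\varepsilon)=(1+A\varepsilon)E-S^2G(y)^2 ,
$$
where $A$ is the constant of the next proposition.

**Proposition 4.1** *There are constants $A\ge1$ and $0<\varepsilon_0\le\min\{1/9,1/A\}$, depending only on $\sigma$, with the following properties. Let $P$ be a completed sweep of level $j$ with base $h\le h_*$, and let $c\sqrt{S\Delta}\le\varepsilon\le\varepsilon_0$. Then $V(P,\varepsilon)\ge0$.*

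*If $j\ge1$, let $P_1$ and $P_3$ be its two sweeps of level $j-1$, and let $P_2$ be the sweep of level $j-2$, if there is one. Put $V_i=V(P_i,\varepsilon/\sqrt\rho)$, with $V_2=0$ if $P_2$ is absent. Then*

$$
V(P,\varepsilon)\ge V_1+2\rho^2V_2+\rho^2V_3+\rho^2X, \tag{10}
$$

*where $X=0$ if the middle trial is accepted, and $\rho^2X\ge\frac16(1-\sigma)^2hS\,G(a)^2$ if it is rejected at the point $a$.*

*Proof* We use induction on $j$. The constants $C$ below do not depend on $A$. We choose $A$ large and then $\varepsilon_0$ small. For $j\le0$, the assertion is Lemma 4.3.

Let $j\ge1$ and $T=h\rho^{j-2}$. The durations of $P_1,P_2,P_3,P$ are $\rho T,\ T,\ \rho T,\ \rho^2T$, so the induction hypothesis applies to each $P_i$ with $\varepsilon/\sqrt\rho$.

Let $P_1$ end at $a$, let $b$ be the point tested by the middle trial, and let $P$ end at $y$. Write $S_i,\Delta_i,E_i$ for the data of $P_i$ and $y_i$ for its end point. Put
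$$
e=\varepsilon E,\qquad Z=T^2G(a)^2,\qquad W_i=E_i-S_i^2G(y_i)^2,
$$
with $E_2=W_2=0$ if $P_2$ is absent. By induction, $W_i\ge-Ae$. Also $\rho^2Z\le2E_1\le2E$, so $TG(a)\le r$, with $r$ as in Lemma 4.2. Hence (5) applies to the middle trial, for every iterate $z$ of $P$, with error at most $Ce$.

We shall prove the three inequalities

$$
E+Ce\ge E_1+\rho^2E_2+(\rho^2-2)E_3, \tag{11}
$$
$$
E+Ce\ge W_1+\rho^2X+2\rho^2E_2+(\rho^2-2)E_3, \tag{12}
$$
$$
E+Ce\ge W_1+\rho^2X+2\rho^2W_2+\rho^2E_3. \tag{13}
$$

PART 1. Suppose the middle trial is accepted. With $H=f(a)-f(y)$, definition (6) gives
$$
E=E_1+E_3+2(\rho+1)TH-Z .
$$
By (2), $TH\ge\sigma Z+T\Delta_3$, and by (9), $\rho T\Delta_3\ge E_3-Ce$. Since $1+2(\rho+1)/\rho=\rho^2-2$, we obtain (11). Then (12) follows from $W_1\le E_1$.

Next apply (8) to $P_3$ and (5) to the middle step, first with $z=a$ and then with $z=y$:
$$
d^2(y,a)+E_3\le Z+2\rho TH+Ce,\qquad E_3\le d^2(a,y)-2TH+Z+Ce .
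$$
Adding gives $(\rho-1)TH\ge E_3-Z-Ce$. Since $\rho+1=\rho(\rho-1)$,
$$
E+Ce\ge E_1+(1+2\rho)(E_3-Z)=W_1+\rho^2E_3 .
$$
This is (13).

PART 2. Suppose the middle trial is rejected, and let $P_2$ end at $w$. Now
$$
E=E_1+E_2+E_3+2\rho T\Delta_2+2(\rho+1)T\Delta_3 .
$$
The first part of (9), applied to $P_2$ and $P_3$, gives (11).

Apply (5) to the rejected trial with $z=w$, and (8) to $P_2$ with $z=a$:
$$
d^2(b,w)\le d^2(a,w)-2T\Delta_2+Z+Ce,\qquad d^2(a,w)+E_2\le2T\Delta_2+Ce .
$$
Define $X=Z-E_2+C_1e$. For a large enough constant $C_1$, these inequalities and (9) give
$$
d^2(b,w)\le X,\qquad T\Delta_2\ge Z-X .
$$
Substituting $E_1=W_1+\rho^2(X+E_2-C_1e)$ in (11) gives (12). The second part of (9) for $P_3$ gives
$$
\rho^2E_2=\rho^2W_2+(\rho T)^2G(w)^2\ge\rho^2W_2+E_3-Ce ,
$$
so (13) follows from (12).

It remains to bound $X$ from below. By induction and (9), $T^2G(w)^2\le2E_2\le4Z$, so $G(w)\le2G(a)$. Also $d(b,w)\le3r\le1/c$. The rejection and (A2) at $w$ therefore yield
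$$
f(a)-\sigma TG(a)^2<f(b)\le f(a)-TG(a)^2+\frac XT+2G(a)\sqrt X+\frac L2X .
$$
We have $T>h$ by Lemma 3.1, and $L\le1/h$. Using
$$
2G(a)\sqrt X\le\frac{1-\sigma}2TG(a)^2+\frac{2X}{(1-\sigma)T},
$$
we conclude that $X\ge\frac16(1-\sigma)^2hTG(a)^2$. Since $S=\rho^2T$, this is the required bound.

PART 3. Add (11), (12) and (13) with the positive weights $1$, $\frac12$ and $3\rho^{-2}-\frac12$. Using $X\ge0$ and $W_i\ge-Ae$, we get
$$
E_1+2\rho^2E_2+\rho^2E_3\le\big(1+3\rho^{-2}+C(1+A)\varepsilon\big)E\le0.99\sqrt\rho\,E .
$$
The last step holds for small $\varepsilon_0$, because $1+3\rho^{-2}<1.515$ and $0.99\sqrt\rho>1.538$.

Now subtract $S^2G(y)^2=\rho^2S_3^2G(y)^2$ from (13), and use $V_i=W_i+A\varepsilon E_i/\sqrt\rho$. This gives
$$
V(P,\varepsilon)-V_1-2\rho^2V_2-\rho^2V_3\ge\rho^2X+(0.01A-C)e .
$$
Choosing $A\ge100C$ proves (10). In particular, $V(P,\varepsilon)\ge0$. □

The weights in (10) are large enough to control the cost of all rejections in a sweep.

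**Corollary 4.1** *The number $N$ of trials in a sweep of level $j$ satisfies $N+1\le2\rho^{j+1}$. Under the hypotheses of Proposition 4.1, if $G>\gamma$ at all iterates of the sweep, then also*

$$
N+1\le2^{j+2}(1+2\nu),\qquad \nu=\Big(\frac{6\,V(P,\varepsilon)}{(1-\sigma)^2hS\gamma^2}\Big)^{1/2}. \tag{14}
$$

*Proof* Both bounds hold for $j\le0$, where $N=1$. For $j\ge1$, the number $N+1$ is at most the sum of the numbers $N_i+1$ of the subsweeps. The first bound follows by induction.

For the second, define $\nu_i$ from $V_i$ and $S_i$ as in (14), with $\nu_2=0$ if $P_2$ is absent. Let $\iota=1$ if the middle trial is rejected and $\iota=0$ otherwise. By (10),
$$
\nu^2\ge\nu_1^2/\rho+2\nu_2^2+\rho\nu_3^2+\iota .
$$
Thus $\iota\le\nu$, and the Cauchy–Schwarz inequality gives
$$
\frac{\nu_1}2+\frac{\nu_2}4+\frac{\nu_3}2\le\Big(\frac\rho4+\frac1{32}+\frac1{4\rho}\Big)^{1/2}\nu\le\frac78\nu .
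$$
By induction, $N+1\le2^{j+2}\big(1+\frac14\iota+\frac74\nu\big)\le2^{j+2}(1+2\nu)$. □

**Proposition 4.2** *Assume (A1)–(A3). Consider a stage that starts at $x$, and put $F=f(x)-f_*$. The number of its trials is at most*

$$
C\Lambda\left[1+\Big(1+\frac{cF}{G(x)}\Big)^{1/2}\Big(\frac{LF}{G(x)^2}\Big)^{q}\right]. \tag{15}
$$

*Proof* Consider a run of this stage with base $h=\bar h$. Let $n$ be the number of sweeps completed before its last trial. All iterates of these sweeps have $G>\gamma=G(x)/2$. If $n=0$, the run makes one trial, so assume $n\ge1$.

For the $i$th sweep, let $S_i,\Delta_i,E_i$ be its data, $N_i$ its number of trials, and $G_i$ its final gradient norm. Put
$$
m=\Big(\frac F{h\gamma^2}\Big)^{1/2},\quad b_i=\frac{\Delta_i}{h\gamma^2},\quad \chi=\frac{cF}\gamma,\quad \chi_i=\frac{c\Delta_i}\gamma,\quad \varepsilon_i=c\sqrt{S_i\Delta_i}.
$$
Since $f$ never increases, $\sum b_i\le m^2$ and $\sum\chi_i\le\chi$. From $ih/\rho<S_i\le ih$ and $\Delta_i\ge\sigma S_i\gamma^2$ we get
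$$
b_i\ge\sigma i/\rho,\qquad n\le3m,\qquad \varepsilon_i\le2\chi_i .
$$

Call the $i$th sweep *good* if $\varepsilon_i\le\varepsilon_0$, and *bad* otherwise. For a good sweep $P$, put $\eta_i=V(P,\varepsilon_i)/E_i\in[0,2]$ and $u_i=\log(G_i^2/\gamma^2)\ge0$. For a bad sweep, put $\eta_i=1$ and $u_i=0$. In both cases,

$$
N_i\le Ci^\beta\big(1+\sqrt{\eta_ib_i}\big). \tag{16}
$$

For a good sweep this follows from (14) and $E_i\le2S_i\Delta_i$. For a bad sweep it follows from $N_i\le2\rho i$, $b_i\ge\sigma i/\rho$ and $\beta>1/2$. For a good sweep, $V\ge0$ also gives

$$
G_i^2\le4\Delta_i/S_i . \tag{17}
$$

We claim that

$$
\eta_i\le u_{i-1}-u_i+C(\chi_{i-1}+\chi_i),\qquad 2\le i\le n. \tag{18}
$$

There are three cases.

*Sweep $i$ is bad.* Then $u_i=0$ and $\eta_i\le\varepsilon_i/\varepsilon_0$, so (18) holds.

*Sweeps $i-1$ and $i$ are good.* We may suppose that $C\varepsilon_0\le1/2$ in (9). By (9) and the inequality $1-s\le-\log s$,
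$$
\eta_i\le1+A\varepsilon_i-(1-C\varepsilon_i)\frac{G_i^2}{G_{i-1}^2}\le u_{i-1}-u_i+C\varepsilon_i .
$$

*Sweep $i-1$ is bad and sweep $i$ is good.* Then $c>0$ and $\eta_i\le2\varepsilon_{i-1}/\varepsilon_0$. By (17) and $S_i\ge S_{i-1}$,
$$
G_i\le\frac{2\varepsilon_i}{cS_i}\le\frac{2\varepsilon_0}{cS_{i-1}}\le\frac{2c\Delta_{i-1}}{\varepsilon_0}.
$$
Hence $u_i\le2G_i/\gamma\le C\chi_{i-1}$, and (18) holds again.

By (17), $u_i\le C(b_i/i)^{1/4}$. Hölder's inequality then gives
$$
\sum_{i\le n}u_i\le C\Big(\sum_{i\le n} b_i\Big)^{1/4}\Big(\sum_{i\le n}i^{-1/3}\Big)^{3/4}\le Cm .
$$
Multiplying (18) by $i$ and summing by parts, we obtain
$$
\sum_{i\le n}i\eta_i\le2+2\sum_{i\le n}u_i+Cn\chi\le Cm(1+\chi).
$$
By (16) and the Cauchy–Schwarz inequality,
$$
\sum_{i\le n}N_i\le Cn^{1+\beta}+Cn^{\beta-1/2}\Big(\sum_{i\le n} i\eta_i\Big)^{1/2}\Big(\sum_{i\le n} b_i\Big)^{1/2}\le C\sqrt{1+\chi}\;m^{1+\beta}.
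$$
The remaining trials of the run belong to sweep $n+1$, so there are at most $2\rho(n+1)\le Cm^{1+\beta}$ of them. Since $m^{1+\beta}=(F/(h\gamma^2))^q$, Lemma 3.2 gives (15). □

In the next results, $x^{(N)}$ denotes the current iterate after $N$ trials, or the final iterate if the algorithm has stopped.

**Theorem 4.1** *Assume (A1)–(A3) with $f_*=\inf_Mf$. Suppose that $f(x_k)-f_*\le D\,G(x_k)$ for some $D>0$ and all $k$. Then Algorithm 2.1 reaches an iterate with $G\le\delta$ within $C\Lambda\sqrt{1+cD}\,(LD/\delta)^q$ trials. Moreover, for every $N\ge1$,*
$$
f(x^{(N)})-f_*\le C\,LD^2\Big(\frac{\Lambda\sqrt{1+cD}}{N}\Big)^{1/q}.
$$

*Proof* By (4), the first term in the bracket of (15) can be absorbed in the second. So a stage starting at $x$ makes at most $C\Lambda\sqrt{1+cD}\,(LD/G(x))^q$ trials. Over the stages that start with $G>\delta$, these bounds are dominated by a geometric series, which gives the first claim.

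An iterate with $G\le\delta$ has $f-f_*\le D\delta$, and by (2) so do all later iterates. Choosing $\delta$ so that the first bound equals $N$ gives the second claim. □

**Theorem 4.2** *Assume (A1)–(A3). Suppose that $2\mu(f(x_k)-f_*)\le G(x_k)^2$ for all $k$, where $0<\mu\le L$. Put $\kappa=L/\mu$ and $D=\sqrt{(f(x_0)-f_*)/(2\mu)}$. Then every stage makes at most $N_0=C\Lambda\sqrt{1+cD}\,\kappa^q$ trials, and*
$$
f(x^{(N)})-f_*\le\frac{G(x_0)^2}{2\mu}\,4^{-\lfloor N/N_0\rfloor}.
$$
*A stage that starts with $cG\le\mu$ makes at most $C\Lambda\kappa^q$ trials.*

*Proof* In (15) we have $LF/G(x)^2\le\kappa/2$ and $F/G(x)\le\min\{D,\,G(x)/(2\mu)\}$. This gives both bounds on a stage. At the end of the $s$th stage, $G\le2^{-s}G(x_0)$, and $f$ does not increase afterwards. □

**Corollary 4.2**

(i) *Let $M=\mathbb R^n$ and $R_x(v)=x+v$. Let $f$ be convex with a minimizer $x^*$ and an $L$-Lipschitz gradient, where $L\ge1/h_0$. Then*
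$$
f(x^{(N)})-f(x^*)\le C\,L\|x_0-x^*\|^2(\Lambda/N)^{1/q},\qquad N\ge1 .
$$
*If $f$ is $\mu$-strongly convex, every stage makes at most $C\Lambda(L/\mu)^q$ trials.*

(ii) *Let $M$ and $R$ be arbitrary, let $f$ be of class $C^2$, and let $\Omega=\{f\le f(x_0)\}$ be compact. Suppose there are a retraction $R'$ and $D>0$ such that, for each $x\in\Omega$:*

- *the functions $t\mapsto f(R'_x(tw))$ with $\|w\|\le D$ are convex on $[0,1]$;*
- *$R'_x(w)$ minimizes $f$ for at least one such $w$.*

*Then Theorem 4.1 applies, with $c$ and $L$ from Lemma 2.1. In particular, it applies if $f$ is geodesically convex, with $D=\operatorname{diam}\Omega$. If the second derivatives of these functions are at least $\mu\|w\|^2$, where $0<\mu\le L$, then Theorem 4.2 applies as well.*

*Proof* In (i), we have $f(x_k)-f(x^*)\ge\sigma\alpha_kG(x_k)^2$. So (5), with $c=0$ and $z=x^*$, shows that $\|x_k-x^*\|$ does not increase. By convexity we may take $D=\|x_0-x^*\|$ in Theorem 4.1.

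In (ii), let $R'_x(w)$ be a minimizer with $\|w\|\le D$. Then
$$
f(x)-f_*\le G(x)\|w\|-\tfrac\mu2\|w\|^2 ,
$$
with $\mu=0$ in the merely convex case. The right side is at most $DG(x)$, and at most $G(x)^2/(2\mu)$ if $\mu>0$. The same inequality covers the strongly convex case of (i). □

The local rate needs no global convexity and allows non-isolated minimizers. A local minimizer $x^*$ is of *Morse–Bott type* if the nearby critical points form a submanifold whose tangent spaces are the kernels of the Hessian. Nondegenerate minimizers are a special case.

**Corollary 4.3** *Let $f$ be smooth, and suppose that the iterates converge to a local minimizer $x^*$ of Morse–Bott type with nonzero Hessian. Let $\lambda_+$ and $\lambda_-$ be the largest and the smallest positive eigenvalues of $\operatorname{Hess}f(x^*)$, and let $h_0\ge1/\lambda_+$. Then every sufficiently late stage makes at most $C\Lambda(\lambda_+/\lambda_-)^q$ trials, where $\Lambda$ is computed with $L=2\lambda_+$.*

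*Proof* By the Morse–Bott lemma [20], there are smooth coordinates $(y,y')$ near $x^*$ in which $f=f(x^*)+\frac12|y|^2$. Straight lines in this chart define a local retraction $R'$ along which $f$ is convex. By Lemma 2.1, (A1) and (A3) hold on a compact neighborhood $\Omega$ of $x^*$. After increasing $c$ and then shrinking $\Omega$, (A2) holds with $L=2\lambda_+$.

In the chart, $G^2$ is the quadratic form in $y$ given by the $y$-block of the inverse metric. At $x^*$, the eigenvalues of this block are the positive eigenvalues of the Hessian. Hence $G^2\ge\lambda_-(f-f(x^*))$ on $\Omega$, if $\Omega$ is small. The algorithm carries no information from one stage to the next. So Theorem 4.2 applies from any sufficiently late stage onward, with $f_*=f(x^*)$ and $\mu=\lambda_-/2$, and eventually $cG\le\mu$. □

We finally show that the exponent $1/q$ is exact. Consider the frequency condition

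$$
\#\{k:\alpha_k\ge s\}\le N(K/s)^\beta\qquad\text{for all }s>0. \tag{19}
$$

The first $N$ steps of the silver schedule [8] satisfy it with $K=2/L$.

The steps accepted in the first $N$ trials of Algorithm 2.1 satisfy it with $K=h_0$. Indeed, for $j\ge1$, every trial of size at least $h\rho^j$ in a run with base $h$ directly follows a sweep of level $j+1$. That sweep contains at least $2^{j+1}$ trials, all smaller than $h\rho^j$. So such trials form a fraction at most $2^{-j}=\rho^{-j\beta}$ of each run.

**Theorem 4.3** *Let $K>0$ and $N\ge1$, and allow any $\sigma\in\,]0,1[$. There are a convex function $f$ on a Euclidean space with $3$-Lipschitz gradient, a minimizer $x^*$, and a point $x_0\ne x^*$ with the following property. Every finite steepest descent sequence $x_0,\dots,x_n$ whose positive steps satisfy (2) and (19) obeys*
$$
f(x_n)-f(x^*)\ge\vartheta\,\|x_0-x^*\|^2N^{-1/q},
$$
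*where $\vartheta>0$ depends only on $\sigma$ and $K$.*

*Proof* Let $m\ge2$ be an integer and $\theta^2=\sigma/(2m)$. On $\mathbb R\times\mathbb R^m$, define
$$
f(t,z)=\phi(t)+U,\qquad U=\frac12\sum_{i=1}^mr_i^2,\qquad r_i=\big(\theta(t-im)-z_i\big)_+ .
$$
Here $\phi(t)=m^2+\frac12-t$ for $t\le m^2$, and $\phi(t)=\frac12(m^2+1-t)_+^2$ otherwise. The function $f$ is convex, and its gradient has Lipschitz constant at most $2+m\theta^2\le3$. It attains its minimum $0$ at $x^*=(m^2+1)(1,\theta,\dots,\theta)$, and $\|x^*\|\le2m^2$. Take $x_0=0$.

Let $\tau$ be the largest value of $t$ reached so far, and put
$$
Q=\tau-t+U/2,\qquad s_0=64m/\sigma .
$$
Initially $Q=0$. We claim that if $\tau\le m^2/2$ and $Q\le2s_0$, then a step of size $\alpha$ raises $\tau$ by at most $\min\{\alpha,s_0\}$ and preserves $Q\le2s_0$.

The step changes $t$ by $w=\alpha(1-\theta\sum r_i)\le\alpha$. Since $G^2\ge2U$, condition (2) and the convexity of $\phi$ give

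$$
U^+\le U+w-2\sigma\alpha U . \tag{20}
$$

If $w<0$, then $1<\theta\sum r_i\le\sqrt{\sigma U}$. Hence $-w\le\sigma\alpha U$ and $U^+\le U+2w$, so $Q$ does not increase. If $0\le w\le\tau-t$, then (20) again shows that $Q$ does not increase. In both cases $\tau$ is unchanged.

In the remaining case, $\tau$ rises by $\xi=w-(\tau-t)\in\,]0,\alpha]$. By (20), $U^+\le U$ if $2\sigma U\ge1$, and $U^+\le1/\sigma+w$ otherwise. Therefore
$$
U^+\le\max\{4s_0,\ 3s_0+\xi\}.
$$
Let $i\ge1$ be the least index with $im\ge\tau$. Then $i\le m$ and $im\le\tau+m$. The residual $r_i$ has vanished at all iterates so far, so $z_i$ is still $0$ after the step. If $\xi>s_0$, this gives
$$
U^+\ge\frac{\theta^2(\xi-m)^2}2\ge\frac{\sigma\xi^2}{16m}>4\xi ,
$$
which contradicts the previous bound. Thus $\xi\le s_0$ and $Q^+=U^+/2\le2s_0$, and the claim is proved.

By (19),
$$
\sum_k\min\{\alpha_k,s_0\}\le\int_0^{s_0}N(K/s)^\beta\,ds=C_0Nm^{1-\beta},
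$$
where $C_0$ depends only on $\sigma$ and $K$. Choose the least $m\ge2$ with $m^{1+\beta}\ge2C_0N$. By induction, $\tau\le m^2/2$ throughout the sequence. Hence
$$
f(x_n)\ge\frac{m^2}2\ge\frac{\|x^*\|^2}{8m^2},
$$
and $m^2$ is at most $N^{1/q}$ times a constant depending on $\sigma$ and $K$. □

Thus, within the class (19), sufficient decrease lowers the attainable exponent from at least the silver value $1/\beta$ to exactly $2/(1+\beta)$. This holds even if the steps are chosen with full knowledge of $f$.

**Example 4.1** Consider $f(X)=\operatorname{trace}(X^\top BX)$ on the Stiefel manifold $\mathrm{St}(p,n)$ with the embedded metric, as in [3]. Let $B$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_p<\lambda_{p+1}\le\dots\le\lambda_n$. The minimizers form an orbit of the orthogonal group $O(p)$ and are of Morse–Bott type. The positive Hessian eigenvalues are $2(\lambda_j-\lambda_i)$ for $i\le p<j$.

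Suppose that Algorithm 2.1, with the QR or polar retraction and $2h_0(\lambda_n-\lambda_1)\ge1$, converges to a minimizer. By Corollary 4.3, each late stage halves the gradient norm within
$$
C\Lambda\Big(\frac{\lambda_n-\lambda_1}{\lambda_{p+1}-\lambda_p}\Big)^{q}
$$
trials.

## 5 Conclusions

A step-size rule alone can improve the order of complexity of steepest descent while enforcing sufficient decrease at every step. For smooth convex problems under the hypotheses of Corollary 4.2, the recursive line-search has error $O(N^{-1/q})$, where $q=0.8932\ldots$. In the strongly convex case, it halves the gradient norm in $O(\kappa^q)$ trials. It works with any retraction and needs no vector transport.

The lower bound concerns only sequences satisfying the frequency condition (19). We have not determined the best exponent among all monotone line-searches, and we have not optimized the constants or tested the method numerically.
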